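# FINITE TERMINATION OF A K-STEP ARNOLDI METHOD: A SHARP QUADRATIC LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicitly restarted Arnoldi method fixes its storage by retaining $k$ basis vectors and applying a filter of degree $p$ in each cycle. We determine what this costs in exact arithmetic. The filters may depend in any measurable way on all the Hessenberg matrices and residual norms computed so far, but on no other information about the basis vectors. For fixed $k$ and $p$, and for almost every matrix of order $n$ and starting vector, the number of matrix-vector products needed to determine one eigenvalue exactly is asymptotic to $n^2/(2k+p+2)$ in complex arithmetic and to $n^2/(2k+p+3)$ in real arithmetic. Asymptotically the same number suffices to determine all the eigenvalues and, if $p\ge2$ in the real case, to make the residual vanish. The unrestarted process needs $n$ products. For shifts bounded by a multiple of $\|A\|$, the lower bound persists with high probability for a sufficiently small positive tolerance, which we do not estimate. With no bound on the shifts, it also applies to deterministic strategies that must decide stability for all nearly symmetric matrices and all cyclic starting vectors.

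**Key words:** Arnoldi method, implicit restarting, polynomial filter, lower bounds, finite termination.

**AMS(MOS) subject classification:** 65F15, 65Y20, 68Q17

## 1. Introduction.

In exact arithmetic the Arnoldi process finds an invariant subspace of an $n\times n$ matrix $A$ after at most $n$ matrix-vector products, but it stores a new vector at every step. Sorensen [13] replaced it by an iteration of fixed size. A factorization of length $k+p$ is compressed to length $k$ by $p$ implicitly shifted QR steps and is then extended again. The shifts are the roots of a polynomial filter that acts on the starting vector, and the aim is to drive the residual of the $k$-step factorization to zero.

Sorensen leaves open how much better filters could reduce the number of products, and how $k$ and $p$ should be chosen. We answer both questions for the task of finite termination. Any rule that computes the shifts from the projected matrices is allowed, with unlimited scalar memory and arithmetic. For fixed $k,p$ and almost every matrix and starting vector, the best such rule needs asymptotically

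$$\frac{n^2}{2k+p+2}\ \text{ products over }\mathbf C,\qquad\qquad \frac{n^2}{2k+p+3}\ \text{ products over }\mathbf R$$

to determine an eigenvalue exactly. Termination is possible at the same asymptotic cost, provided $p\ge2$ in the real case.

The reason is that the iteration sees only a staircase-shaped band in the Gram matrix of its Krylov vectors. This band depends on the eigenvalues, but also on about $n^2$ parameters that describe the lengths of the eigenvector components and the angles between them. Until the band has about as many entries as there are parameters, a small change in the eigenvalues can be concealed by a change in those parameters. The work lies in showing that no choice of shifts, however adaptive, escapes this count.

In Section 2 we describe what the iteration observes. Section 3 establishes the rank of these observations for arbitrary filters. The lower bounds are derived in Section 4, and a strategy that attains them is given in Section 5. Section 6 shows that the restrictions we impose are needed.

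Earlier negative results concern particular methods. Embree [5] constructed examples in which an exact shift removes the wanted eigenvector. Following Greenbaum, Pták and Strakoš [7], Duintjer Tebbens and Meurant [3] showed that the Ritz values of the Arnoldi process can be prescribed independently of the spectrum. Residual norms of restarted GMRES and FOM can be prescribed for up to $n$ steps [4, 10, 15], and [10] also contains a result on later steps of restarted GMRES. Vecharynski and Langou [15] remark that the $n^2$ entries of a matrix cannot control infinitely many cycles. Lower bounds for unrestricted matrix-vector algorithms, such as [2, 11], cannot exceed $n$. The theorem of Faber and Manteuffel [6] is close in spirit, but it concerns short recurrences for orthogonal bases. We know of no earlier superlinear lower bound that holds for every shift strategy.

All of our results are for exact arithmetic. They describe what the method can learn about $A$, and they do not predict its cost at working precision.

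## 2. What a Restarted Factorization Reveals.

Let $\mathbf F$ be $\mathbf R$ or $\mathbf C$, and let $*$ denote the conjugate transpose. Fix $k,p\ge1$, assume $m=k+p<n$, and put

$$(2.1)\qquad g=2k+p+2\quad(\mathbf F=\mathbf C),\qquad\qquad g=2k+p+3\quad(\mathbf F=\mathbf R).$$

The following is Algorithm 3.8 of [13], with the choice of shifts left free.

ALGORITHM 2.2.

Input: $A\in\mathbf F^{n\times n}$ and $u_0=v\in\mathbf F^n$.

For $t=0,1,\dots,L-1$:

1. Complete the length $m$ Arnoldi factorization $AV_t=V_tH_t+r_te_m^T$ that starts from $u_t/\|u_t\|$, with positive subdiagonal in $H_t$.
2. If a subdiagonal element or $r_t$ is zero, then *terminate*.
3. Choose a monic filter $\psi_{t+1}\in\mathbf F[z]$ of degree $p$.
4. Apply its roots as implicit shifts and keep $k$ columns, so that $u_{t+1}=\psi_{t+1}(A)u_t$.

Throughout the paper,
$$N=k+Lp$$
is the number of products used in $L$ cycles. The *history* after cycle $t$ consists of $\|v\|$ and all $H_s$, $\|r_s\|$ with $s\le t$. A *strategy* selects $\psi_{t+1}$ as a Borel function of this history. Unless it is called deterministic, it may also use a random seed independent of $(A,v)$. An *estimate* is a complex number obtained in the same way from the final history.

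Exact and Tchebychev shifts [13], Leja shifts [1] and refined shifts [8] are strategies. The Krylov–Schur method [14] is mathematically equivalent to the first of these.

Define the Gram matrices
$$\Gamma_t=\big((A^iu_t)^*A^ju_t\big)_{i,j=0}^m .$$
For $t\ge1$ and $j\le k$, the vector $A^ju_t$ is a known combination of $u_{t-1},\dots,A^mu_{t-1}$. Hence the leading block of order $k+1$ in $\Gamma_t$ is determined by $\Gamma_{t-1}$ and $\psi_t$. Let $y_t$ list the independent real coordinates of the remaining entries, and let $y_0$ list those of $\Gamma_0$. For $t\ge1$ the length of $y_t$ is

$$(2.3)\qquad \sigma=pg\quad(\mathbf F=\mathbf C),\qquad\qquad\sigma=pg/2\quad(\mathbf F=\mathbf R).$$

LEMMA 2.4. *For a deterministic strategy, the history after cycle $t$ and the list $(y_0,\dots,y_t)$ determine each other.*

*Proof.* Let $R$ be the Cholesky factor of $\Gamma_s$, so that $(u_s,\dots,A^mu_s)=(V_s,r_s/\|r_s\|)R$. Let $\tilde H$ be $H_s$ with the row $\|r_s\|e_m^T$ appended. Then $\tilde H$ times the leading $m\times m$ block of $R$ equals the last $m$ columns of $R$.

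This relation gives $\tilde H$ from $R$. It also gives $R$, column by column, from $\tilde H$ and $\|u_s\|$. Since $\|u_{s+1}\|$ is determined by $\Gamma_s$ and $\psi_{s+1}$, the result follows by induction on $s$. If the iteration terminates, the same argument applies to the shorter factorization. □

We therefore regard strategies and estimates as functions of the $y_t$. After termination, and for values of the $y_t$ that do not arise from a run, we take the filter to be $z^p$.

For almost every pair $(A,v)$ the Krylov matrix $K=(v,Av,\dots,A^{n-1}v)$ is nonsingular, and $v$ is then called *cyclic*. As in Section 2 of [13], $AK=KF$, where $F$ is the companion matrix of the characteristic polynomial $\chi$. We identify $\chi$ with its $n$ lower coefficients and set $G=K^*K$. The matrix $G$ lies in the real space $\mathcal H$ of Hermitian matrices over $\mathbf F$, whose dimension $d$ is $n^2$ or $n(n+1)/2$.

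The map $(\chi,K)\mapsto(KFK^{-1},Ke_1)$ is a diffeomorphism onto the set of cyclic pairs, and $K\mapsto K^*K$ is a submersion. Thus $(\chi,G)$ has a density whenever $(A,v)$ has one.

Let $[f]$ be the coefficient vector of $f$ modulo $\chi$. Then $f(A)v=K[f]$, so
$$(f(A)v)^*\tilde f(A)v=[f]^*G[\tilde f].$$
For fixed $\chi$ and fixed filters $\psi=(\psi_1,\dots,\psi_{L-1})$, the observations are therefore linear in $G$:

$$(2.5)\qquad (y_0,\dots,y_{L-1})=M_L(\chi,\psi)\,G .$$

The entries of the real matrix $M_L$ are polynomials in the real coordinates of $\chi$ and $\psi$. We use (2.5) to define the $y_t$ for every $G\in\mathcal H$, whether definite or not.

## 3. The Rank of the Observations.

The matrix $M_L$ has $d$ columns and about $L\sigma$ rows, so it is square when $N$ is about $n^2/g$. We shall show that it has full rank on either side of this value. A property is called *generic* if it holds off the zero set of a nonzero polynomial. Since rank is decided by minors, one example proves that full rank is generic.

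The rows of $M_L$ will be indexed by part of the staircase
$$S=\bigcup_{t\in\mathbf Z}\{tp,\dots,tp+m\}^2 .$$
When $\mathbf F=\mathbf R$ we keep only the cells $(i,j)$ with $i\le j$. The set $S$ is invariant under translation by $(p,p)$, has $\sigma$ cells per period, and satisfies $|i-j|\le m$. For an interval $I$ of integers, let $S(I)$ be the set of cells with $i\in I$.

With a cell we associate the monomial $z^iw^j$. On nonzero nodes, translation by $(p,p)$ only rescales function values, so exponents may be assumed nonnegative. Constants in this section depend only on $k$ and $p$.

LEMMA 3.1. *Let $\mathcal C$ be a finite set of exponent pairs, no two of which agree in either coordinate. For generic $x\in\mathbf C^q$ and $x'\in\mathbf C^{q'}$, the matrix $(x_a^i\,{x'_b}^{j})$, with rows $(i,j)\in\mathcal C$ and columns $(a,b)$, has rank $\min(|\mathcal C|,qq')$.*

*Proof.* By adding or deleting pairs we may assume $|\mathcal C|=qq'$. Sort the pairs by decreasing $i$ and divide them into $q$ consecutive groups of size $q'$.

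Regard the determinant as a polynomial in $x$. The exponents $i$ are distinct. Therefore the lexicographically largest monomial that can occur comes from exactly those permutations that match group $a$ with the columns $(a,\cdot)$ for every $a$. Up to sign, its coefficient is a product of $q$ determinants $\det({x'_b}^{j})$, where $j$ runs through one group. The exponents $j$ are distinct, so each factor is a nonzero polynomial. □

LEMMA 3.2. *There is a constant $c$ with the following property. On a generic $n_1\times n_2$ grid in $\mathbf C^2$, the monomials of $S(I)$ are linearly independent if*
$$|I|\le pn_1n_2/\sigma-c(n_1+n_2),$$
*and they span all functions on the grid if*
$$|I|\ge pn_1n_2/\sigma+c(n_1+n_2).$$

*Proof.* Put $h=2mp+1$ and $h'=h+p$. Then $h$, $h'$ and $p$ are pairwise coprime, and $h,h'>2m$. For generic $x\in\mathbf C^q$ and $x'\in\mathbf C^{q'}$, consider the $hq\times h'q'$ grid
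$$\{z:z^h\in\{x_a\}\}\times\{w:w^{h'}\in\{x'_b\}\}.$$
Rotating $z$ by $h$-th roots of unity and $w$ by $h'$-th roots of unity splits the functions on this grid into $hh'$ eigenspaces, each of dimension $qq'$. The monomial $z^iw^j$ lies in the eigenspace labelled by its *class* $(i\bmod h,\ j\bmod h')$.

Two cells of $S$ that share one coordinate differ by at most $2m$ in the other, so they belong to different classes. After a common factor is removed, the monomials of one class are therefore monomials in $z^h$ and $w^{h'}$ to which Lemma 3.1 applies. They are independent if there are at most $qq'$ of them, and they span their eigenspace if there are at least $qq'$.

The element $(p,p)$ generates $\mathbf Z_h\times\mathbf Z_{h'}$. Hence any $phh'$ consecutive rows of $S$ contain exactly $\sigma$ cells of each class, and the size of each class in $S(I)$ is within $\sigma$ of $\sigma|I|/(phh')$. Independence follows if

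$$(3.3)\qquad |I|\le \frac p\sigma\,(hq)(h'q')-phh',$$

and spanning follows if $|I|\ge (p/\sigma)(hq)(h'q')+phh'$.

For the first assertion take $q=\lfloor n_1/h\rfloor$ and $q'=\lfloor n_2/h'\rfloor$, and add nodes. For the second take the ceilings, and delete nodes. □

The real case requires a symmetric version.

LEMMA 3.4. *Let $\mathbf F=\mathbf R$. There is a constant $c$ such that, for generic $\lambda\in\mathbf C^n$, the matrix*
$$\big(\lambda_a^i\lambda_b^j+\lambda_a^j\lambda_b^i\big),\qquad\text{with rows }(i,j)\in S(I)\text{ and columns }a\le b,$$
*has full row rank if $|I|\le n^2/g-cn\log 2n$, and full column rank if $|I|\ge n^2/g+cn\log2n$.*

*Proof.* Let $\ell_-(n)\ge0$ be the largest length up to which all intervals generically give full row rank. Let $\ell_+(n)$ be the least length from which all intervals generically give full column rank. Clearly $\ell_+(1)=1$.

Put $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, and let $\ell^0_\pm$ be the corresponding lengths for an $n_1\times n_2$ grid. By Lemma 3.2 and (2.3),
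$$\ell^0_-\ge 2n_1n_2/g-O(n),\qquad \ell^0_+\le2n_1n_2/g+O(n).$$

Take $\lambda=(x,\rho x')$ with generic $x\in\mathbf C^{n_1}$ and $x'\in\mathbf C^{n_2}$, and let $\rho\to\infty$. The columns fall into three groups, of types $(x,x)$, $(x,x')$ and $(x',x')$. The entries of row $(i,j)$ in these groups have orders $1$, $\rho^j$ and $\rho^{i+j}$. In the middle group the leading coefficient is $x_a^i{x'_b}^{j}$, doubled if $i=j$.

Cut $I$ into consecutive intervals $I_1,I_2,I_3$ at half-integers $\alpha\le\gamma$. Multiply the second group of columns by $\rho^{-\alpha}$ and the third by $\rho^{-\alpha-\gamma}$. The exponents of $\rho$ become
$$0,\qquad j-\alpha,\qquad (j-\alpha)+(i-\gamma).$$
Since $i\le j$, the first, second or third is strictly largest according as the cell lies in
$$T_1=\{j<\alpha\},\qquad T_2=\{j>\alpha,\ i<\gamma\},\qquad T_3=\{i>\gamma\}.$$
Divide each row by its largest power of $\rho$. The limiting matrix is block diagonal. Its first and third blocks are of the type in this lemma, with $n_1$ and $n_2$ nodes. Its second block is, up to row scaling, of the type in Lemma 3.2. If all three blocks have full row rank, or all three have full column rank, then so does the original matrix for large $\rho$.

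Now $T_3=S(I_3)$, and $T_1,T_2$ are obtained from $S(I_1),S(I_2)$ by moving some cells of the last $m$ rows of $I_1$ into $T_2$. It follows that
$$\ell_-(n)\ge\ell_-(n_1)+\ell_-(n_2)+\ell^0_--m,\qquad \ell_+(n)\le\ell_+(n_1)+\ell_+(n_2)+\ell^0_++m .$$
The first inequality requires $\ell^0_-\ge m$, which holds for all large $n$. Since $n^2=n_1^2+n_2^2+2n_1n_2$, each of the $O(\log 2n)$ levels of the recursion contributes an error $O(n)$. □

From now on $E(n)$ denotes $cn$ if $\mathbf F=\mathbf C$ and $cn\log2n$ if $\mathbf F=\mathbf R$, with $c=c(k,p)$ sufficiently large.

THEOREM 3.5.

*(a) If $N\le n^2/g-E(n)$, then for every choice of filters $\psi$, the matrix $M_L(\chi,\psi)$ has full row rank for almost every $\chi$.*

*(b) If $N\ge n^2/g+E(n)$ and every filter is $z^p$, then $M_L(\chi,\psi)$ has full column rank for almost every $\chi$.*

*Proof.* Let $S_L$ be the part of $S$ in the squares $t=0,\dots,L-1$. It is contained in $S([0,N])$ and contains $S([m,N-m])$.

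Assign a cell $(i,j)\in S_L$ to the first of these squares that contains it, say square $t$. This matches the cells with the entries of the $\Gamma_t$ recorded in the $y_t$. The entry for $(i,j)$ is $[f]^*G[\tilde f]$, where
$$f=z^{i-tp}\psi_1\cdots\psi_t,\qquad \tilde f=z^{j-tp}\psi_1\cdots\psi_t .$$
Put $P_{ij}(z,w)=\bar f(z)\tilde f(w)$, where the bar conjugates the coefficients. The part of $P_{ij}$ of highest total degree is $z^iw^j$.

Suppose that $\chi$ has distinct roots $\lambda_a$. Then $[f]$ and $(f(\lambda_a))_a$ differ by a Vandermonde matrix, which may be absorbed into $G$. After complexifying $\mathcal H$, we see that $M_L$ has the same rank as
$$\big(P_{ij}(\bar\lambda_a,\lambda_b)\big)\quad(\mathbf F=\mathbf C),\qquad\qquad\big(P_{ij}(\lambda_a,\lambda_b)+P_{ij}(\lambda_b,\lambda_a)\big)_{a\le b}\quad(\mathbf F=\mathbf R).$$
We must show that a maximal minor is not identically zero. For this purpose $\bar\lambda$ and $\lambda$ may be treated as independent variables in the complex case. In the real case $\lambda$ may be any complex vector.

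Multiply all nodes by $\rho$, divide row $(i,j)$ by $\rho^{i+j}$, and let $\rho\to\infty$. Whatever the filters, the limit is the corresponding matrix of monomials. Lemma 3.2 with $n_1=n_2=n$, or Lemma 3.4, shows that this limit has the asserted rank for generic nodes. The same is then true for large finite $\rho$. □

## 4. Some Lower Bounds.

Theorem 3.5 fixes the filters before $\chi$ is chosen, whereas a strategy adapts its filters to $\chi$. To close this gap we condition a Gaussian vector on adaptively chosen linear measurements, a familiar device in query complexity (see [11]). In this section we assume
$$N\le n^2/g-E(n).$$

We shall twice use the following fact. Suppose $D(\chi,s)$ is continuous, $s$ ranges over a compact set, and each $D(\cdot,s)$ vanishes only on a null set. Then for every $c$,

$$(4.1)\qquad \sup_s\ \mathrm{vol}\{\chi:\|\chi\|\le c,\ |D(\chi,s)|\le\delta\}\to0\quad\text{as }\delta\to0 .$$

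Indeed, if $s_j\to s$ and $\delta_j\to0$, then any $\chi$ that lies in infinitely many of the corresponding sets is a zero of $D(\cdot,s)$. Fatou's lemma now gives (4.1).

LEMMA 4.2. *Let $\chi\in\mathbf F^n$ and $G\in\mathcal H$ be independent standard Gaussian vectors, and let $\rho,\eta>0$ and $t\le L$. There is a constant $c_t$ such that, for every deterministic strategy with shifts in $|z|\le\rho$, there is a Borel set $\Omega_t$ of values of $(\chi,y_0,\dots,y_{t-1})$ with these properties:*

1. *$\Omega_t$ has probability at least $1-\eta$ and lies in the ball of radius $c_t$.*
2. *On $\Omega_t$ the distribution has a density bounded by $c_t$.*
3. *On $\Omega_t$ the matrix $M_t$, formed with the filters that the strategy selects, has full row rank.*

*Proof.* The case $t=0$ concerns $\chi$ alone and is clear. Let $t<L$, and assume the result for $t$ with $\eta/3$ in place of $\eta$. Put $\Delta_t=\det(M_tM_t^T)$, with $\Delta_0=1$.

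The filters that enter $\Delta_{t+1}$ are functions of $y_0,\dots,y_{t-1}$, and they lie in a compact set. By Theorem 3.5(a), (4.1) applies to $D=\Delta_{t+1}$. Integrate first over $\chi$ with the $y_s$ fixed, and use the bound on the density. This yields a $\delta>0$, independent of the strategy, such that $\Omega_t\cap\{\Delta_{t+1}\le\delta\}$ has probability at most $\eta/3$.

Each block of rows of $M_{t+1}$ is determined by $\chi$ and the earlier observations. Consequently, given $\chi,y_0,\dots,y_{t-1}$, the vector $G$ is a standard Gaussian conditioned on the linear equations $M_tG=(y_0,\dots,y_{t-1})$. The conditional distribution of $y_t$ is therefore Gaussian, and its covariance has determinant $\Delta_{t+1}/\Delta_t$. Since $\Delta_t$ is bounded on $\Omega_t$, the conditional density is uniformly bounded on $\Omega_t\cap\{\Delta_{t+1}>\delta\}$.

Finally, compactness of the set of filters gives a $c'$, independent of the strategy, such that $\|y_t\|\le c'$ except with probability $\eta/3$. Take
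$$\Omega_{t+1}=\Omega_t\cap\{\Delta_{t+1}>\delta\}\cap\{\|y_t\|\le c'\}.\qquad\square$$

THEOREM 4.3. *Let $N\le n^2/g-E(n)$, and let $(A,v)$ be random with any density.*

*(a) For every strategy and estimate, with probability one the iteration does not terminate within $N$ products and the estimate is not an eigenvalue of $A$.*

*(b) For all $B,\eta>0$ there is a number $tol>0$, independent of the strategy and the estimate, with the following property. If all shifts satisfy $|\mu|\le B\|A\|$, then with probability at least $1-\eta$ the estimate has distance at least $tol$ from the spectrum, and*
$$\|Ax-\theta x\|\ge tol$$
*for every $\theta\in\mathbf C$ and every unit vector $x$ in the complex range of any one of $V_0,\dots,V_{L-1}$.*

*Proof.* First consider deterministic strategies with shifts in $|z|\le\rho$, and let $\hat\theta$ be an estimate. We claim that

$$(4.4)\qquad \sup\ \mathrm{Prob}\{\mathrm{dist}(\hat\theta,\ \text{roots of }\chi)\le\delta\}\to0\quad\text{as }\delta\to0,$$

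where the supremum is over all such strategies and estimates.

Under the Gaussian distribution, use the set $\Omega_L$ of Lemma 4.2 and integrate first over $\chi$, with $y$ and hence $\hat\theta$ fixed. The roots of $\chi$ are bounded on $\Omega_L$, so only a compact set of values of $\hat\theta$ matters. Then (4.1), with $D(\chi,\theta)$ the distance from $\theta$ to the roots, shows that the upper limit in (4.4) is at most the $\eta$ of Lemma 4.2. That number is arbitrary.

The actual distribution of $(\chi,G)$ is absolutely continuous with respect to the Gaussian one, so (4.4) holds for it too. Since (4.4) is uniform, it extends to randomized strategies by conditioning on the seed.

Given an arbitrary strategy, replace each filter that has a root outside $|z|\le\rho$ by $z^p$. The probability that this changes the run tends to zero as $\rho\to\infty$. Hence an estimate equals an eigenvalue with probability zero. Upon termination a Ritz value would be such an estimate. This proves (a).

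In (b), the run is changed only if $B\|A\|>\rho$. Thus $\rho$ can be chosen independently of the strategy, and (4.4) gives the assertion about the estimate.

For the last assertion, note that the minimum of $\|Ax-\theta x\|$ over unit vectors in the range of $V_t$ is a function of $\theta$, $H_t$ and $\|r_t\|$. Enumerate the complex numbers with rational real and imaginary parts. Let $\hat\theta$ be the first for which one of these minima is below $tol$, if there is one. This defines an estimate. By the Bauer–Fike theorem it then lies within $\kappa\cdot tol$ of the spectrum, where $\kappa$ is the condition number of an eigenvector matrix of $A$. Since $\kappa$ is finite with probability one, (4.4) completes the proof. □

Part (b) covers Ritz vectors, harmonic and refined vectors, and the test $\|r\|<tol$ of [13]. The next theorem exhibits the matrices that a strategy cannot tell apart. It places no bound on the shifts.

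THEOREM 4.5. *Let $N\le n^2/g-E(n)$ and fix a deterministic strategy. For almost every $(A,v)$ the following hold.*

*(a) Every monic $\chi'\in\mathbf F[z]$ of degree $n$ that is close enough to $\chi$ is the characteristic polynomial of a matrix $A'$ such that, for some $v'$, the pairs $(A',v')$ and $(A,v)$ have the same history through $N$ products.*

*(b) For every $\lambda\in\mathbf F$ and every sufficiently small $\tau>0$ there is a pair $(A_\tau,v_\tau)$, with $A_\tau$ similar to $A$ and $v_\tau$ cyclic, such that*
$$\begin{pmatrix}\lambda&0\\0&A_\tau\end{pmatrix},\qquad\begin{pmatrix}\tau\\v_\tau\end{pmatrix}$$
*has the same history as $(A,v)$ through $N$ products. Moreover $(A_\tau,v_\tau)\to(A,v)$ as $\tau\to0$.*

*Proof.* Let $\psi$ be the filters selected for $(A,v)$, and let $y$ be the observations. By Lemma 4.2 and the truncation of shifts used above, $M_L(\chi,\psi)$ has full row rank for almost every $(A,v)$. Keep $\psi$ fixed.

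For (a), the equation $M_L(\chi',\psi)G'=y$ has a solution $G'$ that tends to $G$ as $\chi'\to\chi$. In particular $G'$ is positive definite when $\chi'$ is close to $\chi$. Put
$$K'=KG^{-1/2}G'^{1/2},\qquad A'=K'F'K'^{-1},\qquad v'=K'e_1,$$
where $F'$ is the companion matrix of $\chi'$. With the filters $\psi$, this pair produces the observations $y$. By induction on the cycles, the strategy selects exactly these filters for it.

For (b), the extra coordinate adds $\tau^2\,\overline{f(\lambda)}\tilde f(\lambda)$ to the inner product of $f$ and $\tilde f$. It therefore adds $\tau^2\hat y$ to the observations, for a fixed vector $\hat y$. Solve $M_L(\chi,\psi)G'=y-\tau^2\hat y$ with $G'=G+O(\tau^2)$, and proceed as in (a). □

COROLLARY 4.6. *Let $N\le(n-1)^2/g-E(n-1)$ and $\delta>0$. For every deterministic strategy there are two pairs of order $n$ with identical histories through $N$ products, such that:*

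1. *Both starting vectors are cyclic.*
2. *Both matrices have norm $2$ and lie within $\delta$ of real symmetric matrices.*
3. *The first matrix has its spectrum in the open left half-plane. The second has the eigenvalue $2$, and its other eigenvalues lie in the unit disk.*

*Proof.* Apply Theorem 4.5(b) in order $n-1$, with $A$ close to a real symmetric matrix whose spectrum lies in $(-1,0)$. Take $\lambda=-2$ and $\lambda=2$. □

The unrestarted process distinguishes these two matrices after $n$ products, however small $\tau$ may be.

Remark 1: The proofs in this section use only the conclusion of Theorem 3.5(a). For $\mathbf F=\mathbf C$ and $p=1$, (3.3) shows that this conclusion holds whenever
$$N+1\le(2m+2)\left(\Big\lfloor\frac n{2m+1}\Big\rfloor\Big\lfloor\frac n{2m+2}\Big\rfloor-2m-1\right).$$
Shifts may always be applied one at a time. Hence this case also simulates, with at most $m$ extra products, any scheme that varies $k$ and $p$ subject to $k+p\le m$. The resulting bound is $(1-o(1))n^2/(2m+1)$ for all $m=o(n^{2/3})$. For $n=10^4$ and $m=20$ it exceeds 2.4 million products.

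## 5. A Strategy that Attains the Bound.

Let $L_0$ be the least number of cycles to which Theorem 3.5(b) applies, and put $L_1=L_0+2n+1$.

ALGORITHM 5.1.

1. Run $L_1$ cycles of Algorithm 2.2 with all shifts equal to zero.
2. Find a polynomial $\chi'$ for which (2.5) has a solution $G'\in\mathcal H$.
3. Select the $k$ wanted roots of $\chi'$. In each further cycle use a new unwanted root as a shift, together with its conjugate if $\mathbf F=\mathbf R$ and the root is not real. Take the remaining shifts to be zero.

We must show that Step 2 has only one answer. The proof combines an observability argument from linear systems theory with a dimension count of the kind used by Sontag [12].

LEMMA 5.2. *For almost every $(A,v)$, the only solution in Step 2 is $\chi'=\chi$.*

*Proof.* Define $T:\mathcal H\to\mathcal H$ by $TG=(F^p)^*GF^p$. With zero shifts, $\Gamma_t$ is the leading block of order $m+1$ of $T^tG$. Let $O_L$ be the map $G\mapsto(\Gamma_0,\dots,\Gamma_{L-1})$, which has the same kernel as $M_L$. Primes denote the same objects for $\chi'$.

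The row vectors $\xi_a=(1,\lambda_a,\dots,\lambda_a^{n-1})$ satisfy $\xi_aF=\lambda_a\xi_a$. If the roots are distinct, the complexification of $T$ therefore has the following basis of eigenvectors:

- For $\mathbf F=\mathbf C$, the matrices $\xi_a^*\xi_b$, with eigenvalues $(\bar\lambda_a\lambda_b)^p$.
- For $\mathbf F=\mathbf R$, the matrices $\xi_a^T\xi_b+\xi_b^T\xi_a$ with $a\le b$, with eigenvalues $(\lambda_a\lambda_b)^p$.

For almost every $\chi$ these eigenvalues are distinct and $O_{L_0}$ is injective. Fix such a $\chi$. For $\chi'\ne\chi$ define
$$U_L(\chi')=\{G\in\mathcal H:\ O_LG\in\mathrm{Range}(O'_L)\}.$$
These subspaces decrease as $L$ grows, and $TU_{L+1}\subset U_L$.

We first show that $U_{L+1}\ne\mathcal H$ for $L\ge L_0$. Suppose otherwise. The range of $O_{L+1}$ has dimension $d$, so $O_{L+1}=O'_{L+1}J$ for an invertible map $J$ on $\mathcal H$.

The first $L$ blocks of this identity give $O_L=O'_LJ$, so $O'_L$ is injective. The last $L$ blocks then give $JT=T'J$. Thus $T'$ has simple eigenvalues, and so $\chi'$ has simple roots. The very first block shows that $G$ and $JG$ have the same leading block of order $m+1$.

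Apply $J$ to the eigenvector $\xi_a^*\xi_a$, or to $\xi_a^T\xi_a$ in the real case. The image is an eigenvector of $T'$, so its rows are combinations of two vectors $\xi'_b,\xi'_c$. Comparing first rows shows that $(1,\lambda_a,\dots,\lambda_a^m)$ is a combination of the corresponding vectors for $\lambda'_b$ and $\lambda'_c$. Since $m\ge2$, this forces $\lambda_a\in\{\lambda'_b,\lambda'_c\}$. As $a$ was arbitrary, $\chi'=\chi$, a contradiction.

Now there are two cases for each $\chi'\ne\chi$.

1. We have $U_{L+1}=U_L$ for some $L_0\le L<L_1$. Then $U_L$ is a proper invariant subspace of $T$ that contains $U_{L_1}$. Since $T$ has simple eigenvalues, there are only finitely many such subspaces.
2. Every inclusion from $L_0$ to $L_1$ is strict. Then $U_{L_1}(\chi')$ has codimension at least $2n+1$. Since $\chi'$ has at most $2n$ real parameters, the union of these subspaces over all such $\chi'$ is a semialgebraic set of dimension less than $d$.

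Hence almost every $G$ lies in no $U_{L_1}(\chi')$ with $\chi'\ne\chi$. Fubini's theorem completes the proof. □

THEOREM 5.3. *For almost every $(A,v)$, Algorithm 5.1 determines all eigenvalues of $A$ within $n^2/g+O(E(n))$ products.*

*Suppose that $\mathbf F=\mathbf C$, or that $p\ge2$ and the $k$ wanted eigenvalues are closed under conjugation. Then $O(n)$ further products yield a $k$-step factorization with zero residual and exactly the wanted eigenvalues. All shifts have modulus at most $\|A\|$.*

*Proof.* The first assertion is Lemma 5.2. Where the solution of Step 2 is unique it is a semialgebraic function of the observations, and hence a Borel function.

For almost every pair, the eigenvalues are distinct and nonzero, and $v$ has a component along every eigenvector. Zero shifts preserve these components. Each cycle of Step 3 removes one or two unwanted components and no wanted one.

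After at most $n$ such cycles, at most $m$ components remain. The Arnoldi process then finds the invariant subspace that they span. At most $p$ exact shifts remove the remaining unwanted components, and the residual is zero by Theorem 2.8 of [13]. □

Theorems 4.3 and 5.3 together establish the asymptotic costs stated in Section 1.

## 6. The Role of the Hypotheses.

The quadratic cost disappears if $A$ is known to be Hermitian, or if one fixed vector is kept for inner products. Both facts rest on the classical observation that the moments $v^*A^lv$, $l<2n$, determine $\chi$ through a Hankel system [9, 16]. The Hankel matrix $(v^*A^{i+j}v)_{i,j=0}^{n-1}$ equals $K^*K$ when $A$ is Hermitian. Its determinant is therefore a nonzero polynomial, and it is nonsingular for almost every $(A,v)$.

If $A$ is Hermitian, the cell $(i,j)$ reveals $v^*f(A)v$ for a known monic $f$ of degree $i+j$. Every degree up to $2N$ occurs, so $n+p$ products suffice for a cyclic $v$. Corollary 4.6 shows that being arbitrarily close to Hermitian is not enough.

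For general $A$, suppose that $v$ is retained and its inner products with all later vectors are formed. This reveals $v^*f(A)v$ for a known monic $f$ of every degree up to $N$. Thus $2n+p$ products suffice for almost every pair. The quadratic cost is caused by discarding every old vector, and not merely by bounding the storage.

The bound on the shifts in Theorem 4.3(b) is also necessary, because very large shifts can imitate a retained vector.

THEOREM 6.1. *Let $\mathbf F=\mathbf C$. For each $R>0$ there is a strategy with shifts of modulus $R$ that uses at most $4n+m$ products and returns a polynomial $\chi_R$. For almost every $(A,v)$, $\chi_R\to\chi$ as $R\to\infty$.*

*Proof.* Let $\nu=4n-1$ and $\omega=e^{2\pi\mathrm i/\nu}$. Use the shifts $R\omega^{-s}$, $s=0,1,\dots$, in this order, and put
$$\phi_t(x)=\prod_{s<t}(1-\omega^sx).$$
After at most $4n+m$ products, the matrices $\Gamma_s$ determine $\|\phi_t(A/R)v\|$ for all $t<\nu$.

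Let $b(x)=\sum_{l<\nu}b_lx^l$ be the truncated Euler series, with $b_0=1$ and $b_l=b_{l-1}/(1-\omega^l)$. Then $b(\omega x)\equiv(1-x)b(x)$ modulo $x^\nu$, and hence $b(\omega^tx)\equiv\phi_t(x)b(x)$. With $u=b(A/R)^{-1}v=v+O(1/R)$, this gives
$$\phi_t(A/R)v=b(\omega^tA/R)u+O(R^{-\nu}).$$
Therefore
$$\frac1\nu\sum_{t<\nu}\omega^{-lt}\,\|\phi_t(A/R)v\|^2=\sum_{\substack{0\le i,j<\nu\\ j-i\equiv l\ (\mathrm{mod}\ \nu)}}\bar b_ib_jR^{-i-j}(A^iu)^*A^ju+O(R^{-\nu}).$$

For $l<2n$, every term other than $(i,j)=(0,l)$ has $i+j>l$. Multiplying by $R^l/b_l$ therefore yields $v^*A^lv+O(1/R)$. Let $\chi_R$ solve the Hankel system formed from these approximate moments. □

This does not contradict Theorem 4.3(a) or Corollary 4.6. No finite $R$ gives an exact eigenvalue for almost every pair, and no single $R$ is accurate for all cyclic starting vectors.

## 7. Conclusions.

For generic nonsymmetric problems, implicit restarting raises the cost of finite termination from $n$ products to about $n^2/g$, and no improvement in the filters can change this. Since $g=m+k+2$ over $\mathbf C$ and $g=m+k+3$ over $\mathbf R$, a fixed amount of storage is best spent on retained vectors. In this measure the choice of $k$ changes the cost by less than a factor of two.

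Several limitations should be kept in view. The tolerance in Theorem 4.3(b) and the component $\tau$ in Theorem 4.5 are not estimated, and they may be extremely small. Algorithm 5.1 and the strategy of Theorem 6.1 establish what is possible in exact arithmetic, and they are not proposed for computation. Theorem 5.3 also excludes a null set of pairs.

It would be interesting to find the cost as an explicit function of the tolerance and the bound on the shifts. The corresponding threshold for block methods is also open.
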